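\documentclass{article}

\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage[height=8.4in,width=6in]{geometry}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{The Three Person ``Closest Wins'' Game\\ Has a Continuum of Equilibria}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Three players guess a number drawn uniformly from $[0,1]$, and the closest guess wins. This is also
Hotelling's location game with three firms, for which mixed equilibria were found by Shaked in 1982 and
by Osborne and Pitchik in 1986. We prove that the game has a continuum of Nash equilibria, with different
payoffs, and that they accumulate at Shaked's. We also describe all equilibria in which every player's
guess has mean and median $1/2$. Apart from the two classical ones, they are ``relays,'' in which two of
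the players take turns abstaining. An example shows that there are also equilibria in which the mean
guesses are not all $1/2$.
\end{abstract}

\section{Introduction and Background.}

Three friends each put a dollar on the table and write down a guess at a number about to be drawn
uniformly from $[0,1]$. The nearest guess takes the pot, and ties share it. Three vendors choosing spots
on a beach play the same game, as do three candidates choosing platforms to maximize their shares of the
vote. How many ways are there for rational players to settle such a contest?

The game has no equilibrium in pure strategies; see \cite{EL}. Shaked \cite{Sh} found the equilibrium in
which everyone guesses uniformly in $[1/4,3/4]$. Osborne and Pitchik \cite{OP} found a second, in which
one player always guesses $1/2$ and the others randomize over $[5/24,19/24]$. They showed that, up to
renumbering, no other equilibrium has a player using a pure strategy.

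Later work turned to more players. Mendes and Morrison \cite{MM} recovered the uniform solution and
obtained a common strategy for four players by folding the game about $1/2$ and differentiating the
indifference condition. Ewerhart \cite{Ew} described a common strategy, symmetric about $1/2$, for four or
more players by a boundary value problem. Large games with finitely many targets are treated in
\cite{FHMT}. To our knowledge, the list of equilibria for three players has not grown since 1986.

We use the folding and differentiation of \cite{MM}, but we allow the players different strategies and
assume no smoothness. Call a profile of strategies \emph{centered} if $1/2$ is both the mean and a median
of each player's guess. This holds whenever each strategy is symmetric about $1/2$.

\begin{theorem}\label{main}
Consider the three person game with a uniform target.
\begin{enumerate}
\item[(a)] For each $\kappa\in(0,1]$ there is a Nash equilibrium $E_\kappa$ in which every strategy is
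symmetric about $1/2$. The payoff to player 2 exceeds the payoff to player 1 by a fixed positive multiple
of $\kappa^3$. As $\kappa\to0$, all three strategies converge in total variation to the uniform
distribution on $[1/4,3/4]$.
\item[(b)] In every centered equilibrium other than those of Shaked and of Osborne and Pitchik, exactly
two players guess $1/2$ with positive probability. Apart from these atoms the strategies have densities.
On each side of $1/2$, these two players take turns abstaining on two or three adjacent intervals.
\item[(c)] There is an equilibrium that is not centered.
\end{enumerate}
\end{theorem}

Part (b) summarizes a necessary and sufficient description of the centered equilibria, given in Theorems
\ref{glue} and \ref{class}. We do not classify the equilibria that are not centered.

Continua of asymmetric equilibria, in which some players abstain on an interval, are familiar from
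all-pay auctions \cite{BKV}. There the bidders' payoffs are the same throughout the continuum, whereas
here they vary.

Section \ref{centered} reduces centered equilibria to a problem on a half-line. Section \ref{rests}
solves that problem locally and gives a new equilibrium in closed form. Sections \ref{classification},
\ref{continuum} and \ref{biased} prove parts (b), (a) and (c), and section \ref{numbers} collects some
numbers and open questions. We finish this section by computing the payoffs.

Throughout, $i,j,k$ are the three players in some order. We measure a guess by
$x=3(\text{guess}-1/2)\in[-3/2,3/2]$ and let $Y_i$ be the random guess of player $i$ in these units. Put
\[
s_i(x)=P(Y_i<x)-P(Y_i>x),\qquad \pi_i(x)=P(Y_i=x),\qquad \mu_i=\tfrac13EY_i,
\]
\[
a_i=s_i+\mu_i-x,\qquad c_k=s_i+s_j .
\]
Let $w_k(x)$ be the expected share of the pot won by player $k$ with the guess $x$, so that the net payoff
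is $3w_k(x)-1$.

\begin{theorem}\label{payoff}
For any strategies,
\begin{equation}\label{w}
\begin{split}
12w_k(x)={}&3-E|Y_i-Y_j|+3s_is_j+3s_i(\mu_j-x)+3s_j(\mu_i-x)\\
&+2E|x-Y_i|+2E|x-Y_j|+\pi_i\pi_j .
\end{split}
\end{equation}
\end{theorem}

\begin{proof}
Both sides are affine in each opponent's strategy, so it is enough to check pure guesses $y\le z$. Both
sides equal $6+2x+2y$ when $x<y$, equal $2z-2y$ when $y<x<z$, and equal $6-2x-2z$ when $x>z$. If $x$ ties
with one opponent, each side is the average of its one-sided limits. If $x=y=z$, both sides equal $4$.
\end{proof}

Define the \emph{regret} $r_k(x)=4\bigl(Ew_k(Y_k)-w_k(x)\bigr)$. A profile is an equilibrium exactly when
all regrets are nonnegative, and then $r_k(Y_k)=0$ almost surely. Since $E|x-Y_i|$ is a primitive of
$s_i$, formula \eqref{w} gives the identity of Stieltjes measures
\begin{equation}\label{dr}
dr_k=\tfrac13c_k\,dx-a_j\,ds_i-a_i\,ds_j ,
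\end{equation}
which governs the one-sided limits of $r_k$. It also gives
\begin{equation}\label{tie}
r_k(x)=\tfrac12\bigl(r_k(x-)+r_k(x+)\bigr)+\tfrac23\pi_i(x)\pi_j(x).
\end{equation}

\section{Centered Equilibria.}\label{centered}

In a centered profile $a_i=s_i-x$, and $s_i\ge0$ for $x>0$. Let $R$ be the largest point in the union of
the three supports.

\begin{theorem}\label{regular}
In a centered equilibrium, $R>0$ and the following hold.
\begin{enumerate}
\item[(a)] There are no atoms in $(0,R]$, at most two players have atoms at $0$, and $r_k(0+)=0$ for
every $k$.
\item[(b)] At each point of $(0,R]$, at least two of the $s_k$ are positive and at most one regret is
positive.
\item[(c)] If $r_k>0$ on $(\alpha,\beta)\subset(0,R)$, then $s_k$, $(s_i+s_k)^3a_k$ and $(s_j+s_k)^3a_k$
are positive constants there, and $a_k(\beta)>0$.
\item[(d)] At a point of $(0,R]$ where all regrets vanish, at least two of the $a_k$ are positive.
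\end{enumerate}
\end{theorem}

\begin{proof}
Extend the regrets past $3/2$ by \eqref{w}. They stay nonnegative by \eqref{dr}, because every $a_i$ is
negative for $x\ge3/2$. By \eqref{tie}, if player $k$ has an atom at $x\ge0$, then $r_k(x-)=r_k(x+)=0$
and the other two players do not both have atoms there. In particular $R>0$, since otherwise all three
players, having mean $0$, would always guess $0$.

\emph{Step 1. If $x\ge0$ and $r_i(x+),r_j(x+)>0$, then $x\ge R$.}
Let $(x,\beta)$ be the longest interval on which $s_i$ and $s_j$ are constant. If $c_k>0$ there, then
$r_k$ is strictly increasing, so player $k$ has no mass in $(x,\beta]$. If $c_k=0$ there, then $a_i$ and
$a_j$ are negative. In either case \eqref{dr} shows that $r_i$ and $r_j$ are nondecreasing on $(x,\beta)$.

If $\beta$ were finite, players $i$ and $j$ would therefore have no atoms at $\beta$. For the same reasons
as before, their regrets would not jump down at $\beta$, and the interval could be lengthened. So
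$\beta=\infty$. Then $c_k=2$, and no player has mass beyond $x$.

It follows that two regrets cannot both have positive left limits at a point of $(0,R]$.

\emph{Step 2. Every $c_k$ is positive for $x>0$.}
Suppose $s_i=s_j=0$ on an interval $(0,z)$. There $dr_i=dr_j=\frac13s_k\,dx+x\,ds_k$, so Step 1 forces
$s_k=0$ too. Take $z>0$ maximal such that all three functions vanish on $(0,z)$. Some player has no atom
at $z$, so $z<R$.

If two players have atoms at $z$, their own regrets jump up at $z$, which is impossible. If one player has
an atom, the other two regrets jump up, contradicting Step 1. If there is no atom, all the $a_i$ are
negative near $z$. Some player's function is positive to the right of $z$, and so the other two regrets
are positive there. This again contradicts Step 1.

\emph{Step 3. Intervals of positive regret.}
Suppose the one-sided limits of $r_k$ are positive on $(\alpha,\beta)\subset(0,R)$. Then $s_k$ is constant
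there, and $dr_i=0$ by Step 1. Hence
\[
a_k\,ds_j=\tfrac13(s_j+s_k)\,dx,
\]
and likewise for $s_i$. The right side is positive and $a_k$ is strictly decreasing, so $a_k>0$. Solving
the equation shows that $(s_j+s_k)^3a_k$ is a positive constant. Since $s_j$ is bounded, $a_k(\beta-)>0$.

In particular $s_k>0$ on the interval. So $r_k(0+)>0$ would give player $k$ an atom at $0$, which is
impossible.

\emph{Step 4. If $z>0$ and $r_k(z-)=0$, then $a_i(z-)>0$ or $a_j(z-)>0$.}
Otherwise monotonicity gives $a_i,a_j\le\varepsilon$ on $(z-\varepsilon,z)$. By \eqref{dr}, $r_k$ then
increases across this interval by at least $\varepsilon\bigl(c_k(z-)/3-o(1)\bigr)>0$, and so takes
negative values.

\emph{Step 5. Atoms.}
Suppose player $i$ has an atom at $z\in(0,R]$. If player $k$ has none, then $r_j$ jumps by
$-2\pi_i(z)a_k(z)$.

If some regret has a positive left limit at $z$, take $k$ to be its owner. Then $a_k(z)>0$ by Step 3 and
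$r_j(z-)=0$ by Step 1, so $r_j(z+)<0$. Thus all three left limits vanish, and every player $k$ without an
atom has $a_k(z)\le0$.

By Step 4, at least two of the $a_k(z-)$ are positive. So two players $i,j$ have atoms and
$a_i(z-),a_j(z-)>0$. Now $r_k$ jumps down from $0$, a contradiction.

The functions are therefore continuous for $x>0$, and (a)--(d) follow from Steps 1--4.
\end{proof}

From now on $s_k(0)$ means $s_k(0+)$.

\begin{definition}
A triple of continuous nondecreasing functions $s_k:[0,\infty)\to[0,1]$ is \emph{admissible} if all three
equal $1$ from some first point $R\le3/2$ on, if $s_1(0)s_2(0)s_3(0)=0$, and if the functions
\begin{equation}\label{r}
r_k(x)=s_i(0)s_j(0)-s_is_j+xc_k-\frac23\int_0^xc_k
\end{equation}
satisfy $r_k\ge0$ and $r_k\,ds_k=0$.
\end{definition}

Formula \eqref{r} is \eqref{dr} integrated from $r_k(0)=0$. A centered profile has a \emph{right half}
$s_k(x)=1-2P(Y_k>x)$ and a \emph{left half} $\tilde s_k(x)=1-2P(Y_k<-x)$, both defined for $x\ge0$.

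\begin{theorem}\label{glue}
A centered profile is an equilibrium if and only if both halves are admissible, at most two players have
atoms at $0$, and $s_i(0)s_j(0)=\tilde s_i(0)\tilde s_j(0)$ for each pair $i,j$.
\end{theorem}

\begin{proof}
By \eqref{w}, the last condition says that $w_k(0-)=w_k(0+)$. Necessity therefore follows from Theorem
\ref{regular} and its mirror image.

Conversely, the conditions give $w_k(x)\le w_k(0+)$ for all $x\ne0$, with equality wherever player $k$
guesses. By \eqref{tie}, also $w_k(0)\le w_k(0+)$. Here equality holds unless both opponents have atoms at
$0$, and in that case player $k$ has none.
\end{proof}

So any admissible triple, used on both sides, is an equilibrium in which
$s_k(x)=P(|Y_k|\le x)$. Every equilibrium whose strategies are symmetric about $1/2$ arises in this way.
In particular, Theorem \ref{regular} applies to all admissible triples.

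Multiplying $x$ and all the $s_k$ by $\kappa$ multiplies \eqref{r} by $\kappa^2$. We will use this
homogeneity to change scale when convenient.

\section{Resting and Guessing.}\label{rests}

A \emph{rest} of player $k$ is a maximal open interval in $(0,R)$ on which $r_k>0$. Let $Z$ be the set of
points in $[0,R]$ where all regrets vanish, and put
\[
D_k=s_is_j-xs_k .
\]
By Theorem \ref{regular}(c), a rest $(\alpha,\beta)$ of player $k$ has a parametrization
\begin{equation}\label{rest}
s_k=\text{constant},\quad s_i+s_k=A\lambda,\quad s_j+s_k=B\lambda,\quad a_k=a\lambda^{-3}
\qquad(1\le\lambda\le\Lambda),
\end{equation}
where $s_k,A,B,a>0$.

\begin{theorem}\label{restthm}
Suppose \eqref{rest} holds on $[\alpha,\beta]$ and all regrets vanish at $\alpha$. Then $r_i=r_j=0$ and
$r_k=(\lambda-1)h(\lambda)$ on this interval, where
\begin{equation}\label{h}
h(\lambda)=2s_k(A+B)-AB(1+\lambda)-\tfrac23s_ka\left(\lambda^{-1}+\lambda^{-2}+\lambda^{-3}\right).
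\end{equation}
We have $h(1)=-2D_k(\alpha)$, and $r_k\ge0$ throughout if and only if $h(1)\ge0$ and $h(\Lambda)\ge0$.
A rest of player $k$ begins with $D_k\le0$. If it ends in $Z$, then it ends with $D_k>0$.
\end{theorem}

\begin{proof}
Substituting \eqref{rest} and $dx=3a\lambda^{-4}d\lambda$ into \eqref{dr} gives $dr_i=dr_j=0$ and
\[
\frac{dr_k}{d\lambda}=2s_k(A+B)-2AB\lambda-2s_ka\lambda^{-4}=-\frac{2D_k}{\lambda}.
\]
Integration gives \eqref{h}. The function $h$ is strictly concave, which proves the criterion for
$r_k\ge0$. If $h(1)\ge0=h(\Lambda)$, strict concavity also gives $h'(\Lambda)<0$, so $D_k(\beta)>0$.
\end{proof}

One case will recur. Suppose the interval begins with $(s_k,s_i,s_j,x)=(1,u,v,y)$ and ends when $s_j$
reaches $1$. Then $\Lambda=2/(1+v)$ and
\begin{equation}\label{catch}
h(\Lambda)=(1+v)\bigl[1-u-(1-y)N(v)\bigr],\qquad\text{where}\quad N(v)=\frac{7+4v+v^2}{12}.
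\end{equation}
This is already enough to produce a new equilibrium.

\begin{theorem}\label{explicit}
Let $R=1-\frac{23}{44}\left(\frac{17}{22}\right)^3$. For $0\le x\le21/44$, put $\lambda=(1-11x/6)^{-1/3}$
and
\[
s_1=\frac{17\lambda-12}{22},\qquad s_2=\frac{6(\lambda-1)}{11},\qquad s_3=\frac6{11}.
\]
For $21/44\le x\le R$, put
\[
s_1=1,\qquad s_2=s_3=\frac{17}{11}\left(\frac{23}{44(1-x)}\right)^{1/3}-1 .
\]
This triple is admissible. It gives an equilibrium in which players 1 and 3 guess $1/2$ with
probabilities $5/22$ and $6/11$.
\end{theorem}

\begin{proof}
Both intervals have the form \eqref{rest}, and the formulas agree at $21/44$. On the first interval,
$D_3(0)=0$. After dividing by $6/11$, formula \eqref{catch} applies with $(u,v,y)=(5/12,0,0)$ and gives
$h(\Lambda)=0$.

The second interval begins with $D_1=36/121-21/44<0$. The bracket in \eqref{catch} is
$\frac5{11}-\frac{23}{44}\cdot\frac{1147}{1452}>0$. Now apply Theorem \ref{restthm}.
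\end{proof}

We next examine $Z$. Let $e_1,e_2,e_3$ be the elementary symmetric functions of $s_1,s_2,s_3$.

\begin{theorem}\label{Z}
The following hold for an admissible triple.
\begin{enumerate}
\item[(a)] On an interval where $a_1a_2a_3\ne0$, the equations $dr_1=dr_2=dr_3=0$ are equivalent to
\begin{equation}\label{ode}
s_k'=\frac{D_k}{3a_ia_j}\qquad(k=1,2,3).
\end{equation}
\item[(b)] Let $z\in Z$, $z>0$, and suppose $D_1D_2D_3\ne0$ at $z$. Then a left neighborhood of $z$ lies
either in $Z$ or in a single rest. The same holds on the right if $z<R$.
\item[(c)] At every positive point of $Z$ we have $xe_2>2e_3$.
\item[(d)] The quantity
\[
W=4e_3(e_1-x)-e_2^2=4e_3a_2-(s_2c_2-s_1s_3)^2
\]
is constant on every interval contained in $Z$.
\end{enumerate}
\end{theorem}

\begin{proof}
For (a), solve the three linear equations \eqref{dr} for the $ds_k$, using
$a_ic_i+a_jc_j-a_kc_k=2D_k$.

For (b), note that $D_k$ goes from nonpositive to positive during any rest of player $k$ that ends in
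$Z$. So no such rest is contained in a small neighborhood of $z$, and rests cannot accumulate at $z$.

For (c), use \eqref{dr} and $r_k\,ds_k=0$ to get
\[
d\sum_ks_kr_k=\sum_ks_k\,dr_k=d(xe_2-2e_3)-\tfrac13e_2\,dx .
\]
Since $e_3(0)=0$, at a positive point of $Z$ we have $xe_2-2e_3=\frac13\int_0^xe_2$. This is positive by
Theorem \ref{regular}(b).

For (d), write $dr_k=\frac13c_k\,dx+x\,dc_k-d(s_is_j)$ and put $m_k=e_2-2s_is_j$. Then
\[
\sum m_kc_k=6e_3,\qquad \sum m_k\,dc_k=2\,de_3,\qquad \sum m_k\,d(s_is_j)=d\left(2e_1e_3-\tfrac12e_2^2\right).
\]
Hence $dW=-2\sum m_k\,dr_k$.
\end{proof}

When $s_1=s_2=s_3=s>x$, the system \eqref{ode} says that $s^3(3s-4x)$ is constant.

\section{All Centered Equilibria.}\label{classification}

\begin{definition}\label{relay}
A \emph{relay} is a triple of continuous nondecreasing functions with $s_2(0)=0$, with
$s_1(0),s_3(0)>0$, and with $s_1=s_2=s_3=1$ from $R$ on, for which there are points
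\[
0\le x_1\le x_2<x_3<x_4\le R
\]
with the following properties.
\begin{enumerate}
\item[(i)] On $(0,x_1]$ we have $s_2<x<s_1<s_3$, and \eqref{ode} holds.
\item[(ii)] On $(x_1,x_2)$, $(x_2,x_3)$ and $(x_3,x_4)$, formula \eqref{rest} holds with $k=1$, $3$ and
$1$, respectively. Each nonempty one of these intervals has $h(1)\ge0$ and $h(\Lambda)=0$, except that
$h(\Lambda)>0$ is allowed on the last if $x_4=R$.
\item[(iii)] On $[x_4,R]$ we have $s_1=s_2=s_3=s>x$, and $s^3(3s-4x)$ is constant.
\end{enumerate}
\end{definition}

Theorem \ref{explicit} describes a relay with $x_1=x_2=0$ and $x_4=R$. We will classify admissible triples
by working backward from $R$. The next theorem recognizes when stage (i) has been reached.

\begin{theorem}\label{opening}
Suppose an admissible triple satisfies
\begin{equation}\label{hyp}
x\in Z,\qquad s_2<x,\qquad s_1<s_3,\qquad D_1\le0
\end{equation}
at a point $x=z>0$. Then property (i) of Definition \ref{relay} holds on $(0,z]$. Moreover $s_2(0)=0$ and
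$s_1(0),s_3(0)>0$.
\end{theorem}

\begin{proof}
By Theorem \ref{regular}(d), $a_1,a_3>0$ at $z$. So near $z$ we have $s_2<x<s_1<s_3$, and hence $D_2>0$
and $D_3<0$. For small $\varepsilon$, no rest of player 2 ends in $(z-\varepsilon,z]$, because $a_2<0$. No
rest of player 3 ends there, because $D_3<0$.

Suppose a rest of player 1 ends at $\beta\in(z-\varepsilon,z]$. Then $D_1(\beta)>0$, so $\beta<z$. By
Theorem \ref{Z}(b), $\beta$ is followed by an interval in $Z$ or by a rest. The first is impossible, since
\eqref{ode} would give $s_1'<0$. A rest would have to belong to player 3 and to end by $z$, which is also
impossible.

Therefore $(z-\varepsilon,z]\subset Z$. On this interval $s_1'\ge0$ gives $D_1\le0$, so \eqref{hyp} holds
there.

Let $(z_0,z]$ be the longest interval in $(0,z]$ on which \eqref{hyp} holds, and suppose $z_0>0$. By what
was just proved, \eqref{hyp} fails at $z_0$, so $s_2=x$ or $s_1=s_3$ there. We still have $a_1,a_3>0$ at
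$z_0$. If $s_2<x$, then \eqref{ode} is regular at $z_0$, and the equality $s_1=s_3$ would persist by
uniqueness. So $s_2=x$ at $z_0$, and $D_1\le0$ forces $s_1=s_3=s$, say.

Theorem \ref{Z}(c) now gives $s<2z_0$. Hence, as $x$ decreases to $z_0$,
\[
s_2'\longrightarrow\frac{s+z_0}{3(s-z_0)}>1 .
\]
This contradicts $s_2<x$ to the right of $z_0$.

Thus $z_0=0$ and $s_2(0)=0$. Finally $W(z)<0$, because $a_2<0<s_1s_3$ at $z$. By Theorem \ref{Z}(d),
$-\bigl(s_1(0)s_3(0)\bigr)^2=W(0)<0$.
\end{proof}

\begin{theorem}\label{class}
A triple is admissible if and only if, after renumbering the players, it is one of the following:
\begin{enumerate}
\item Shaked's triple, $s_1=s_2=s_3=4x/3$, with $R=3/4$;
\item Osborne and Pitchik's triple, $s_1=1$ and $s_2=s_3=(1-x)^{-1/3}-1$, with $R=7/8$;
\item a relay.
\end{enumerate}
\end{theorem}

\begin{proof}
All of these have $R<1$. They are admissible by Theorem \ref{restthm} and the calculation in Theorem
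\ref{Z}(a). For the second triple, $h(1)=0$ and $h(2)=5/12$. Now take any admissible triple.

\emph{The last rest.}
If $R\notin Z$, a rest ends at $R$, and we put $x_4=R$. If $R\in Z$, let $[x_4,R]$ be the longest interval
in $Z$ on which $s_1=s_2=s_3=s$. At its positive points $s>x$, by Theorem \ref{regular}(d).

If $x_4=0$, then $s(0)=0$ and we have Shaked's triple. Otherwise all the $a_k$ and $D_k$ are positive at
$x_4$. A left neighborhood of $x_4$ cannot lie in $Z$, since uniqueness for \eqref{ode} would lengthen the
interval. So a rest ends at $x_4$, by Theorem \ref{Z}(b).

In both cases, call this rest $(x_3,x_4)$ and call its owner player 1. The functions $s_2$ and $s_3$
agree at $x_4$, and so by \eqref{rest} they agree throughout the rest. Rescale so that $s_1=1$ on it, and
let $g=s_2(x_3)<1$. By \eqref{catch},
\begin{equation}\label{last}
1-g\ge(1-x_3)N(g),
\end{equation}
with equality if $x_4\in Z$. If $x_3=0$, then $g=0$, the inequality is strict, and we have Osborne and
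Pitchik's triple. Assume from now on that $x_3>0$.

\emph{The preceding rest.}
By Theorem \ref{regular}(d), $g>x_3$. So at $x_3$ all the $a_k$ are positive, $D_2=D_3>0$, and
$D_1=g^2-x_3\le0$. If $x_3=g^2$, then Theorem \ref{Z}(c) gives $g^2+2g>2$, so $g>0.7$. But then
$(1+g)N(g)>1$, contradicting \eqref{last}. Hence $D_1<0$.

By \eqref{ode}, a left neighborhood of $x_3$ cannot lie in $Z$. So a rest $(x_2,x_3)$ ends at $x_3$. It
does not belong to player 1, and we call its owner player 3.

Rescale again so that $s_3=1$ on this rest, and let $(s_1,s_2,x)=(u,v,y)$ at its beginning. Here $y<1$. By
\eqref{rest} and \eqref{catch},
\begin{equation}\label{sigma}
1-u=(1-y)N(v),\qquad g=\frac{1+v}{1+2u-v},\qquad 0\le v<u<1 .
\end{equation}
At the end of the rest, $a_3=(1-y)(1+v)^3/8$. In the previous scale this number was $(g-x_3)/g$. So
\eqref{last} becomes
\begin{equation}\label{LT}
L:=\frac{(1-u)(1+v)^3}{8N(v)}\ \le\ T(g):=\frac{(1-g)^2(5+g)}{g(7+4g+g^2)} .
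\end{equation}
Note that $T$ is decreasing and $(1+v)/N(v)$ is increasing on $(0,1)$.

If $y=0$, then $v=0$ and we have a relay with $x_1=x_2=0$. If $y>0$ and $v\le uy$, then \eqref{hyp} holds
at $x_2$, and Theorem \ref{opening} gives a relay with $x_1=x_2$. There remains the case $y>0$, $v>uy$.

\emph{An estimate.}
We claim that in this case
\begin{equation}\label{est}
v<1/5,\qquad u+2v<1,\qquad v<y .
\end{equation}
Since $2g(5+g)\le7+4g+g^2$ and $0<u-v<u(1-y)$,
\[
T(g)\le\frac12\left(\frac{1-g}g\right)^2=\frac{2(u-v)^2}{(1+v)^2}<\frac{2u^2(1-y)^2}{(1+v)^2}.
\]
With \eqref{sigma} and \eqref{LT}, this gives $(1+v)^5N(v)<16u^2(1-u)\le64/27$. Therefore $v<0.3$.

The inequality $v>uy$ says that the convex quadratic $t\mapsto N(v)(t-v)-t(1-t)$ is negative at $t=u$. It
is also negative at $t=0$. At $t=0.45+0.625v$ its value is
\[
\frac{24-210v+485v^2-50v^3}{1600}\ge\frac{24-210v+470v^2}{1600}>0 .
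\]
Hence $u<0.45+0.625v$.

Suppose $0.2\le v<0.3$. Then $g\ge(1+v)/(1.9+0.25v)\ge8/13$, so $T(g)\le1825/13304<0.138$. The function
$(0.55-0.625v)(1+v)^2$ is concave on $[0.2,0.3]$ and is at least $0.612$ at both ends. Thus
\[
L\ge0.612\cdot\frac{1.2}{8N(0.2)}>0.14,
\]
contradicting \eqref{LT}. This proves the first inequality in \eqref{est}, and the second follows.

If $y\le v$, Theorem \ref{Z}(c) gives $u+v+uv>2u$, that is, $v>u/(1+u)$. But $u>1-N(1/5)>1/3$, so this
would make $v>1/4$. The claim is proved.

\emph{The first rest.}
At $x_2$ we now have $a_2<0$, and hence $a_1,a_3>0$. Also $D_1,D_2>0$ and $D_3<0$. Once more \eqref{ode}
would give $s_1'<0$, so a rest $(x_1,x_2)$ ends at $x_2$. It can only belong to player 1.

Since $s_2(x_1)\ge0$, its factor satisfies $\Lambda\le(u+v)/u$, which is less than $(1+u)/(2u)$ by
\eqref{est}. Therefore
\[
s_3(x_1)=\frac{1+u}\Lambda-u>u=s_1(x_1).
\]
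We also have $D_1(x_1)\le0$. If $x_1=0$, this gives $s_2(0)=0$. If $x_1>0$, it gives $s_2(x_1)<x_1$, and
Theorem \ref{opening} applies. Either way the triple is a relay.
\end{proof}

Theorem \ref{main}(b) follows. If one half of a centered equilibrium is a relay, then by Theorem
\ref{glue} so is the other, with the same two players holding atoms. If one half is Osborne and Pitchik's
triple, then one player never guesses on that side. That player has mean $1/2$ and so always guesses
$1/2$, which makes the other half the same triple. In the remaining case both halves are Shaked's.

In particular, Shaked's equilibrium is the only centered equilibrium with continuous distribution
functions.

\section{A Continuum of Equilibria.}\label{continuum}

If a relay has equality in \eqref{last}, then stage (iii) can be made as long as we please. To construct
such a relay, we need a solution of \eqref{ode} that runs all the way back to the singular point $x=0$.
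We find one with Wa\.zewski's shooting method \cite{Wa}.

Describe a state $(s_1,s_2,s_3,x)$ by
\[
p=\frac x{s_1},\qquad q=\frac x{s_3},\qquad \varphi=\frac{s_2}x,\qquad
P=1-p,\qquad Q=1-q,\qquad M=\frac{P+Q}2 .
\]

\begin{theorem}\label{shoot}
Consider a continuous path of states with $x>0$, $0<q<p\le3/5$ and $D_1\le0$. Suppose $9\varphi^2PQ>1$ at
one end and $3\varphi M<1$ at the other, and $\varphi>0$ throughout. Then some state on the path is the
value at $x_1$ of a continuous nondecreasing triple on $[0,x_1]$ that satisfies property (i) of Definition
\ref{relay}, with $s_2(0)=0$ and $s_1(0),s_3(0)>0$.
\end{theorem}

\begin{proof}
Let a dot denote $x\,d/dx$. The system \eqref{ode} becomes
\[
\frac{\dot p}p=1-\frac{q-\varphi p}{3(1-\varphi)Q},\qquad
\frac{\dot q}q=1-\frac{p-\varphi q}{3(1-\varphi)P},\qquad
\dot\varphi=-\varphi+\frac{1-pq\varphi}{3PQ}.
\]
Consider the region
\[
\Omega=\left\{0<q<p\le\frac35,\quad \frac1{3M}\le\varphi\le\frac1{3\sqrt{PQ}}\right\}.
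\]
In it $\varphi\le1/(3P)\le5/6$, so the system is smooth near its closure. Also
$\dot p/p\ge1-q/(3Q)\ge1/2$ in $\Omega$, and the planes $q=0$ and $q=p$ are invariant. So a solution
followed backward can leave $\Omega$ only through the upper or lower bound on $\varphi$. These two faces
are disjoint because $P\ne Q$.

Direct differentiation gives
\[
PQ\,\bigl(\log(\varphi^2PQ)\bigr)^{\textstyle\cdot}
=\frac2{3\varphi}-(P+Q)-\frac{\varphi(p-q)^2}{3(1-\varphi)} .
\]
This is negative on the upper face, where $2/(3\varphi)=2\sqrt{PQ}$. On the lower face, the identity
$p^2P+q^2Q=2Mpq+(p-q)^2(2M-1)$ gives
\[
PQ\,\bigl(\log(\varphi M)\bigr)^{\textstyle\cdot}=\frac{(p-q)^2(5M-1)}{12M(3M-1)}>0 .
\]
So a backward solution that meets either face leaves $\Omega$ there transversally.

Our path has a subpath in $\Omega$ joining the two faces. The points of this subpath that exit through the
upper face, and those that exit through the lower face, form two disjoint, nonempty, relatively open sets.
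By connectedness, some point never exits.

Along its solution $q<p=O(x^{1/2})$ as $x\to0$. The quantities $\dot s_1/s_1=1-\dot p/p$ and
$\dot s_3/s_3=1-\dot q/q$ are $O(p)$, so $s_1$ and $s_3$ have finite positive limits. Also
$s_2=\varphi x\to0$. In $\Omega$ we have $s_2<x<s_1<s_3$, so $s_2'$ and $s_3'$ are positive by
\eqref{ode}.

It remains to show that $s_1'\ge0$, which is to say $D_1\le0$. At a zero of $D_1$ we have $s_1'=0$, and
then \eqref{dr} gives $s_2'=(s_1+s_2)/(3a_1)$ and $s_3'=(s_1+s_3)/(3a_1)$. Hence
\[
3a_1D_1'=s_1(5x+s_2+s_3-3s_1).
\]
At such a point $s_3=s_1/\varphi\ge3Ps_1=3s_1-3x$, so $D_1'>0$. Since $D_1(x_1)\le0$, it follows that
$D_1<0$ on $(0,x_1)$.
\end{proof}

\begin{theorem}\label{closing}
There is a relay in which all three regrets vanish at $x_4$ and $s_1>s_2$ on $[0,x_4)$.
\end{theorem}

\begin{proof}
We build outward in both directions from a state $(s_1,s_2,s_3,x)=(u,v,1,y)$ at $x_2$, where
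$0.17\le v\le0.18$, and rescale at the end.

Define $y$ and $g$ by \eqref{sigma}. The difference $L-T(g)$ is strictly decreasing in $u$ and strictly
increasing in $v$. Rational arithmetic gives these values, rounded to five places.
\[
\begin{array}{cc|cc}
v&u&L&T(g)\\ \hline
0.17&0.5435&0.14226&0.14223\\
0.17&0.5436&0.14223&0.14229\\
0.18&0.5553&0.14137&0.14134\\
0.18&0.5554&0.14134&0.14140
\end{array}
\]
So the equation $L=T(g)$ defines $u$ as a continuous function of $v$, and
\begin{equation}\label{box}
0.5435<u<0.5554,\qquad 0.289<y<0.312,\qquad u-y=(1-u)\left(\frac1{N(v)}-1\right)<0.2542 .
\end{equation}

\emph{Forward from $x_2$.}
Let player 3 rest until $s_2=s_3$. This interval has $h(1)=2(y-uv)>0$, and $h(\Lambda)=0$ by
\eqref{catch}. Then let player 1 rest until all three functions agree. This interval begins with
$D_1=1-(1-L)/g$, which is negative because $L<0.15$ and $g<0.7$. It has $h(\Lambda)=0$ because $L=T(g)$.
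So if the regrets vanish at $x_2$, they are nonnegative on both intervals and vanish at $x_4$.

\emph{Backward from $x_2$.}
For $\rho\ge1$, follow \eqref{rest} backward with player 1 resting:
\begin{equation}\label{back}
s_1=u,\qquad s_2=\frac{u+v}\rho-u,\qquad s_3=\frac{1+u}\rho-u,\qquad x=u-(u-y)\rho^3 .
\end{equation}
The calculation in Theorem \ref{restthm} shows that $r_1-r_1(x_2)=(1-1/\rho)f(\rho)$, where
\[
f(\rho)=2(v-uy)-(1+u)(u+v)\left(1-\frac1\rho\right)+\frac23u(u-y)(\rho+\rho^2+\rho^3-3).
\]
By \eqref{box}, we have $2(v-uy)<0.046$, $(1+u)(u+v)>1.1$, and $0<\frac23u(u-y)<0.095$. It follows that
$f'<0$ on $[1,1.15]$ and that $f(1.15)<0$.

Let $\Lambda(v)$ be the root of $f$ in this interval if $f(1)>0$, and let $\Lambda(v)=1$ otherwise. This
is a continuous function of $v$. Taking $\rho=\Lambda(v)$ in \eqref{back} gives a path of candidate
states at $x_1$. By \eqref{box} they have $x>0$, $s_2>0$, $s_3>s_1$ and $p\le y/u<3/5$.

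They also have $D_1\le0$. When $\Lambda(v)=1$, this is the inequality $f(1)\le0$. Otherwise $r_1$ exceeds
its common value at the two ends of the interval, and Theorem \ref{restthm} applies.

At the ends of the path, evaluating $f$ and \eqref{back} gives the following enclosures.
\[
\begin{array}{c|ccccc}
v&u&\Lambda(v)&x&s_2&s_3\\ \hline
0.17&(0.5435,0.5436)&(1.052,1.055)&(0.245,0.248)&(0.132,0.135)&(0.919,0.924)\\
0.18&(0.5553,0.5554)&(1.023,1.026)&(0.292,0.295)&(0.161,0.164)&(0.960,0.966)
\end{array}
\]
In each row, for all $u$ in the stated range, $f>0.0004$ at the lower bound for $\Lambda(v)$ and
$f<-0.0004$ at the upper bound.

At $v=0.17$ we get $\varphi>0.532$, $P>0.543$ and $Q>0.73$, so $9\varphi^2PQ>1.009$. At $v=0.18$ we get
$\varphi<0.562$, $p>0.525$ and $q>0.302$, so $3\varphi M<0.989$. Theorem \ref{shoot} now supplies stage
(i) for some $v$.

Along stage (i) all regrets vanish, and therefore they vanish at $x_2$, $x_3$ and $x_4$. Rescaling so that
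the common value at $x_4$ is $1$ gives a relay with $R=x_4$. The inequality $s_1>s_2$ holds in stage (i),
and on the three later intervals it follows from \eqref{back} and \eqref{rest}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(a)]
Take the relay of Theorem \ref{closing}, with $s_k(x_4)=1$, and put $C=x_4-3/4<1/4$. Shrink it by the
factor $\kappa$. Then continue it with $s_1=s_2=s_3=s$, where
\[
x=\frac{3s}4+\frac{C\kappa^4}{s^3}\qquad(\kappa\le s\le1).
\]
Along this curve $s>x$ and $dx/ds=3(s-x)/s>0$. So the result is again a relay. Used on both sides of
$1/2$, it is an equilibrium $E_\kappa$.

All regrets vanish at $R$, so the expected share of player $k$ is $w_k(R)$. By symmetry,
$E|Y_i-Y_j|=\int_0^R(1-s_is_j)\,dx$, and \eqref{w} gives
\begin{equation}\label{share}
12w_k(R)=6-3R+\int_0^Rs_is_j\,dx .
\end{equation}
The share of player 2 therefore exceeds that of player 1 by $\frac1{12}\int_0^Rs_3(s_1-s_2)\,dx$. The
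integrand is positive on the shrunken part and zero after it. So the integral is a fixed positive multiple
of $\kappa^3$.

For fixed $x\in(0,3/4)$, as $\kappa\to0$ we have $s\to4x/3$ and $s'=s/(3(s-x))\to4/3$. The densities thus
converge almost everywhere on $(-3/4,3/4)$ to the uniform density. Since that density has total mass $1$,
the strategies converge in total variation.
\end{proof}

There is a second family, in which the strategies of players 1 and 3 are not symmetric about $1/2$.
Subtracting the equations $r_1(R)=0$ and $r_3(R)=0$ in \eqref{r} gives $\int_0^R(s_3-s_1)\,dx=0$. So we may
exchange players 1 and 3 in the left half of $E_\kappa$ without changing any mean. By Theorem \ref{glue},
the result is another centered equilibrium.

\section{Biased Guesses.}\label{biased}

The same exchange in the equilibrium of Theorem \ref{explicit} does change the means. A small adjustment
restores equilibrium and proves Theorem \ref{main}(c).

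\begin{theorem}
There is an equilibrium whose mean guesses are $1/2+\mu$, $1/2$ and $1/2-\mu$, where $0.008<\mu<0.0143$.
\end{theorem}

\begin{proof}
For $b\in[0.5,0.52]$, put
\[
\mu=\frac{b(6-11b)}{6+23b},\qquad a=1-\frac{7b+15\mu}8 .
\]
Then $0.008<\mu<0.0143$ and $0<a<0.5475$. Define the right half on two consecutive intervals by
\begin{align*}
&s_1=b,\quad s_2=b(\lambda-1),\quad s_3=\tfrac12(1+b)\lambda-b,\quad x=(b+\mu)(1-\lambda^{-3})
&&(1\le\lambda\le2),\\
&s_1=s_2=(1+b)\lambda-1,\quad s_3=1,\quad x=1-\mu-a\lambda^{-3}
&&\left(1\le\lambda\le\tfrac2{1+b}\right).
\end{align*}
For the left half, use the same functions with players 1 and 3 exchanged. Then $\mu_2=0$,
$\mu_3=-\mu_1$, and
\[
6\mu_1=\int_0^R(s_3-s_1)\,dx=\frac{(b+\mu)(9-19b)}{16}+\frac{a(1-b)^2(5+b)}8 .
\]
At $b=0.5$ we have $6\mu_1<0.08<6\mu$, and at $b=0.52$ we have $6\mu_1>0.05>6\mu$. Choose $b$ between
these values so that $\mu_1=\mu$.

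Both intervals now have the form \eqref{rest}, with $a_k=s_k+\mu_k-x$. The calculation in Theorem
\ref{restthm} is unchanged, except that $h$ gains the constant $-A(\mu_j-\mu_k)-B(\mu_i-\mu_k)$. On the
first interval,
\[
h(1)=\tfrac12\mu(1+b)>0,\qquad 12h(2)=\mu(6+23b)-b(6-11b)=0 .
\]
On the second, the bounds on $b$, $\mu$ and $a$ give
\[
h(1)=2(1-b^2)-3\mu(1+b)-2a>0,\qquad h(\Lambda)=(1+b)\bigl[1-b-3\mu-aN(b)\bigr]>0 .
\]
By concavity, $w_k(x)\le w_k(0+)$ on both intervals, with equality wherever player $k$ guesses. Beyond
$R$ every $w_k$ decreases.

By reflection, $w_1(-x)=w_3(x)$ and $w_2(-x)=w_2(x)$. Player 2 has no atom at $0$ and $a_2(0)=0$, so
\eqref{dr} and \eqref{tie} show that $w_1$ and $w_3$ are continuous at $0$. Finally
$w_2(0)\le w_2(0+)$ by \eqref{tie}. Thus every player uses only best guesses.
\end{proof}

\section{Numerical Remarks.}\label{numbers}

In an equilibrium whose strategies are symmetric about $1/2$, the share of player $k$ is
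$w_k(R)+r_k(R)/4$, with $w_k(R)$ given by \eqref{share}. The three equilibria of this kind that we have in
closed form compare as follows.
\[
\begin{array}{l|ccc}
&\text{player 1}&\text{player 2}&\text{player 3}\\ \hline
\text{Shaked}&0.3333&0.3333&0.3333\\
\text{Osborne and Pitchik}&0.3958&0.3021&0.3021\\
\text{Theorem \ref{explicit}}&0.3314&0.3372&0.3313
\end{array}
\]
In the second row the player who sits at the center does best. In the third, two players compete for the
center, and the advantage passes to the one who has no atom there.

Two questions remain. The proof of Theorem \ref{class} shows that a relay is determined by the two numbers
$v$ and $y$ together with the length of stage (iii). We expect, but have not proved, that the relays form a
single arc running from the equilibrium of Theorem \ref{explicit} to Shaked's. We also do not know how
many equilibria fail to be centered.

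\end{document}
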